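# Operational Costs and Sparsity: A Converse to Maurey's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge of the cost of a downstream decision can restrict a hypothesis space in ways that seem unrelated to sparsity. We show that for most tractable costs the restriction is a form of sparsity. Suppose the hypothesis space is described by linear equations, auxiliary variables, and $N$ convex constraints, each involving a bounded number of linear forms. This covers linear, second-order cone and geometric programs. Then the space lies in an $\ell_1$ ball on $O(N)$ features whose Rademacher and Gaussian complexities are larger by a factor of only $O(\log N)$. We derive a generalization bound for arbitrary distributions. For Gaussian data, we show that one $\ell_1$-constrained estimator, given $O(\log^2N)$ times as many examples, matches every setting of the cost-regularized learner to any fixed accuracy. We also construct linear programs for which a factor of order $\log N/\log\log N$ in Gaussian complexity is unavoidable.

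## 1. Introduction

A practitioner who uses predictions to plan a task often knows roughly what the task will cost. Tulabandhula and Rudin (2013) proposed putting this knowledge into the learning algorithm. In their *simultaneous process*, the optimal value of the planning problem serves as a regularizer. They argued that this makes structure beyond sparsity and smoothness available to the learner. Their proposal raises three questions.

- **Q1.** Can a cost constraint define a small hypothesis space that fits inside no comparably small $\ell_1$ ball?
- **Q2.** Can sweeping the regularization parameters find a good model that sparse methods would miss?
- **Q3.** If costs have an advantage over sparsity, how large can it be?

Existing bounds leave these questions open. Tulabandhula and Rudin relax the cost constraint to halfspaces and then count sparse approximations using Maurey's lemma (Barron, 1993; Zhang, 2002). Their later work gives upper bounds for polygonal, quadratic and conic constraints (Tulabandhula and Rudin, 2015). An optimization problem has its own decision variables, however, and eliminating them can produce exponentially many constraints on the model. One might expect such a hypothesis space to be far smaller than any sparsity argument could show.

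We prove that it is not, provided the features may be chosen to suit the cost. For convex programs built from low-dimensional constraints, a small hypothesis space always lies in a small $\ell_1$ ball, with a bounded number of features per constraint. This answers Q1. For Q2, we show that with Gaussian data the whole regularization path stays near one such ball. For Q3, we show that the largest possible advantage in Gaussian complexity is $\log N$, up to a factor of $\log\log N$.

Some restriction on the program is necessary. Talagrand's majorizing measure theorem places every set of small Gaussian complexity in the convex hull of a sequence of short vectors (Talagrand, 2005), but exponentially many vectors may be needed. The nuclear norm ball, which is described by a large semidefinite constraint, is an example.

Other work on the limits of convex regularization treats combinations of given norms (Mu et al., 2014; Oymak et al., 2015) or permutation-invariant penalties (Celentano and Montanari, 2022). Our results allow any regularizer of a given size and describe what it can learn.

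Section 2 gives the setting and Section 3 gives examples. Section 4 connects the problem to extended formulations and discusses the closest earlier results. Section 5 answers Q1 and Q2, and Section 6 answers Q3.

## 2. The Simultaneous Process and Its Formulations

We observe examples $(x_j,y_j)\in\mathbb R^p\times\mathbb R$ for $j=1,\dots,n$. Let $X$ be the matrix with rows $x_j$. The simultaneous process computes

$$
\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \sum_{j=1}^n l(\langle x_j,\beta\rangle,y_j)+C_2|\beta|^2+C_1\,\mathrm{Cost}(\beta),\qquad C_1,C_2>0. \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm. The function $\mathrm{Cost}$ is the optimal value of the planning problem under an optimistic bias, and its negative under a pessimistic bias. It is fixed before the training data are drawn. The corresponding hypothesis space is a norm ball intersected with $\{\mathrm{Cost}\le\alpha\}$.

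**Definition 1 (Formulation).** A set $K\subseteq\mathbb R^p$ has a *formulation of size $N$ and arity $r$* if

$$
K=\{\Pi z:\ z\in Q_0,\ \ A_iz\in\mathcal C_i\ \text{ for } i=1,\dots,N\}.
$$

Here $Q_0$ is an affine subspace of a finite-dimensional space, $\Pi$ and the $A_i$ are linear, and each $\mathcal C_i\subseteq\mathbb R^r$ is convex.

There is no limit on the number of variables or equations, and no assumption on conditioning. We always take $N\ge2$.

For bounded $K$, write $h_K(\xi)=\sup_{u\in K}\langle\xi,u\rangle$ and $\|\xi\|_K=\sup_{u\in K}|\langle\xi,u\rangle|$. Its Rademacher and Gaussian complexities are

$$
\rho(K)=\mathbb E\,h_K(\sigma),\qquad w(K)=\mathbb E\,h_K(g),
$$

where $\sigma$ is a uniform sign vector and $g$ is standard Gaussian. Recall that $\rho(K)\le\sqrt{\pi/2}\,w(K)$. A *dictionary* $\mathcal D$ is a finite set of unit vectors, and

$$
B_1(\mathcal D,R)=\Big\{\sum_{v\in\mathcal D}c_vv:\ \sum_v|c_v|\le R\Big\}.
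$$

The letters $C$ and $c$ denote positive constants that depend at most on $r$. For the Khintchine–Kahane, symmetrization, contraction and concentration inequalities, see Ledoux and Talagrand (1991).

## 3. Conceptual Demonstrations

The first three examples are those of Tulabandhula and Rudin (2013). The $\tilde x_i$ are the unlabeled instances on which the plan $\pi$ is based.

**Scheduling.** The cost is the least completion time subject to precedence constraints $\pi_a+\langle\tilde x_i,\beta\rangle\le\pi_b$. Its epigraph has a formulation of arity 1, although the number of critical paths can be exponential.

**Purchasing.** The regularizer is the largest total value of at most $s$ properties. By linear programming duality it equals

$$
\min\Big\{st+\sum_i t_i:\ t+t_i\ge\langle\tilde x_i,\beta\rangle+c_i,\ \ t\ge0,\ t_i\ge0\Big\}.
$$

The same argument covers a pessimistic bias for any linear program whose objective coefficients are predicted.

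**Staffing.** With fractional staffing, each constraint $\langle a_i,\pi\rangle\ge\langle\tilde x_i,\beta\rangle^2$ has arity 2.

**Norms and cones.** An $\ell_q$ ball is described by $|\beta_j|^q\le t_j$ and one equation. The cone $|v|\le t$ is described by $v_j^2\le tt_j$, $t\ge0$, $t_j\ge0$ and $\sum_jt_j=t$, which has arity 3. Exponential and power cones also have arity 3.

## 4. Connections to Extended Formulations

Yannakakis (1991) showed that a linear formulation splits the slack of every valid inequality into nonnegative terms, one for each constraint. Gouveia et al. (2013) extended this to cones. We use the following version, which splits every linear functional with little cancellation.

**Lemma 2.** Let $K$ be bounded, with a formulation as in Definition 1 and feasible set $Z$. Suppose $\Pi z^0=0$ for some $z^0\in Z$. There are functions $\Delta_i(\xi,z)$, Borel in $\xi$ and linear in $A_i(z-z^0)$, such that for all $\xi\in\mathbb R^p$ and $z\in Z$,

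$$
\sum_{i=1}^N\Delta_i(\xi,z)=\langle\xi,\Pi z\rangle,\qquad \sum_{i=1}^N|\Delta_i(\xi,z)|\le3\|\xi\|_K. \tag{2}
$$

**Proof.** Put $Q_i=A_i^{-1}(A_iZ)$ for $i\ge1$, so that $Z=\bigcap_{i=0}^NQ_i$. A relative interior point of $Z$ lies in the relative interior of every $Q_i$ (Rockafellar, 1970, Theorems 6.6 and 6.7). When convex sets share a relative interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Corollary 16.4.1 there). Hence there are vectors $a_i=a_i(\xi)$ with

$$
\sum_{i=0}^Na_i=\Pi^{T}\xi,\qquad \sum_{i=0}^Nh_{Q_i}(a_i)=h_K(\xi).
$$

The solution sets are convex and have a closed graph, so the solution of least norm is a Borel function of $\xi$.

Every term in the second sum is finite. Therefore $\langle a_0,\cdot\rangle$ is constant on $Q_0$, and $a_i\perp\ker A_i$ for $i\ge1$. The slacks $S_i(z)=h_{Q_i}(a_i)-\langle a_i,z\rangle$ are nonnegative on $Z$ and satisfy

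$$
\sum_{i=1}^NS_i(z)=h_K(\xi)-\langle\xi,\Pi z\rangle.
$$

Set $\Delta_i=S_i(z^0)-S_i(z)$. Both parts of (2) follow. ∎

We will apply the Rademacher projection to this splitting. This is a classical step in Banach space theory (Pisier, 1989). For linear images of central sections of a cube or cross-polytope, Theorem 3 below follows from the known $K$-convexity estimates.

The closest result for general linear programs that we know of is due to Fawzi (2018, Theorem 2). He shows that a polytope containing the $d\times d$ density matrices, with at most twice their Gaussian complexity, needs size $\exp(cd^{1/3})$. His proof also correlates a slack factorization with a random objective. That result, like the recent semidefinite bounds of Kothari and Lin (2026), shows that particular sets have no small formulation. Our aim is to describe all the sets that have one.

## 5. Generalization Bounds Through Sparsity

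We first state the main result, then its consequences for learning, and then the proofs.

**Theorem 3 (Main result, converse to Maurey's method).** Let $K\subset\mathbb R^p$ be bounded, contain $0$, and have a formulation of size $N$ and arity $r$. There is a dictionary $\mathcal D$ of at most $rN$ vectors such that

$$
K\subseteq P:=B_1\big(\mathcal D,\ C\rho(K)\sqrt{\log N}\big).
$$

In particular, $\rho(P)\le C\rho(K)\log N$ and $w(P)\le Cw(K)\log N$.

By Maurey's lemma, every point of $K$ is then within $\varepsilon$ of a combination of $\lceil C\rho(K)^2\varepsilon^{-2}\log N\rceil$ dictionary vectors. The theorem also applies to the set $XK$ of predictions on any sample, which has a formulation of the same size. After a change of features, then, the elementary bound for $\ell_1$ balls gives the empirical Rademacher complexity up to a factor of $O(\log N)$.

For a generalization bound, the features should not depend on the sample. Let $\mu$ be any distribution of $x$, and define

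$$
\mathcal R_n(K)=\frac1n\Big(\mathbb E\Big\|\sum_{j=1}^n\sigma_jx_j\Big\|_K^2\Big)^{1/2}.
$$

If predictions are bounded by $b$, the Hoffmann-Jørgensen inequality shows that this is at most a constant times the usual Rademacher complexity, plus $Cb/n$.

**Theorem 4 (Generalization bound).** Let $K$ be as in Theorem 3, with $\mathcal R_n(K)<\infty$. There are at most $rN$ features $e_a:\mathbb R^p\to[-1,1]$, depending only on the formulation, $\mu$ and $n$, such that the class

$$
\mathcal G=\Big\{\sum_ac_ae_a:\ \sum_a|c_a|\le Cn\mathcal R_n(K)\Big\}
$$

has the following properties.

1. Its Rademacher complexity is at most $C\mathcal R_n(K)\log N$.
2. Each function $\langle\cdot,u\rangle$ with $u\in K$ is within $C\mathcal R_n(K)\log N$ of $\mathcal G$ in $L_1(\mu)$.

Consequently, for every $\mathcal L$-Lipschitz loss and every label distribution with finite risks, the empirical risk minimizer $\hat f$ over $\mathcal G$ satisfies

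$$
\mathbb E\,R^{\rm true}(\hat f)\le\inf_{u\in K}R^{\rm true}(\langle\cdot,u\rangle)+C\mathcal L\,\mathcal R_n(K)\log N,
$$

where $R^{\rm true}$ denotes expected loss.

Thus any guarantee obtained by bounding $\mathcal R_n(K)$ also holds for an $\ell_1$-constrained learner, up to one logarithm. The next result concerns the actual output of (1), for all parameter settings at once.

**Theorem 5 (The whole path is nearly sparse).** Let $\mathrm{Cost}$ be a closed proper convex function whose epigraph has a formulation of size $N\ge p$ and arity $r$. Let $l\ge0$ satisfy $l(t,t)=0$, and let $X$ have independent standard Gaussian entries. For $0<\varepsilon<1$, put

$$
R=C\varepsilon^{-2}\sqrt{n\log N}.
$$

There is a dictionary $\mathcal D$ of at most $C(N+\varepsilon^{-2})$ vectors, independent of the data, such that the following holds with probability at least $1-C\varepsilon^{-2}e^{-n}$. For all $y$ with $|y|\le3\sqrt n$ and all $C_1,C_2>0$, every solution of (1) with $|\hat\beta|\le2$ is within $\varepsilon$ of $B_1(\mathcal D,R)$.

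**Corollary 6.** In Theorem 5, let $y_j=\langle x_j,\theta\rangle+\zeta_j$, where $|\theta|\le1$ and the $\zeta_j$ are independent centered Gaussian errors of variance at most 1. Draw $n'\ge C\varepsilon^{-8}n\log^2(N/\varepsilon)$ examples from the same model. Let $\tilde\beta$ be the Euclidean projection of $\frac1{n'}\sum_j y_jx_j$ onto $B_1(\mathcal D,R)$. With probability at least $1-C\varepsilon^{-2}e^{-n/2}-1/N$,

$$
|\tilde\beta-\theta|\le\inf_{C_1,C_2>0}|\hat\beta-\theta|+2\varepsilon .
$$

The comparison holds for each $\theta$, even when $C_1$ and $C_2$ are chosen with knowledge of $\theta$. In particular, it holds when they are chosen using the true cost.

Theorem 5 also identifies models that no such cost helps to learn. Let $\theta$ be a random unit vector for which $\langle v,\theta\rangle$ has $L_{\lceil\log N\rceil}$ norm at most $\kappa$ for every unit $v$. Take $\varepsilon=1/4$. Then $\mathbb E\max_{v\in\mathcal D}|\langle v,\theta\rangle|\le C\kappa$. On the event of the theorem, $|\hat\beta-\theta|\le1/2$ forces this maximum to be at least $1/(4R)$. So the probability that any parameter setting attains error $1/2$ is at most

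$$
C\kappa\sqrt{n\log N}+Ce^{-n/2}.
$$

For a normalized rank-one $d\times d$ sign matrix, $\kappa\le C(\log N)/d$. The resulting threshold $d^2/\log^3N$ has the same exponent as Fawzi's theorem. The nuclear norm needs only $O(d)$ examples (Chandrasekaran et al., 2012).

### 5.1 Proof of Theorem 3

Let $u=\Pi z\in K$, and define $v_i=\mathbb E[\sigma\Delta_i(\sigma,z)]$. By (2),

$$
\sum_iv_i=\mathbb E[\sigma\langle\sigma,u\rangle]=u.
$$

Each $v_i$ is linear in $A_i(z-z^0)$, so it lies in a subspace $E_i$ of dimension at most $r$ that does not depend on $u$. Let $\mathcal D$ be the union of orthonormal bases of these subspaces.

Choose unit vectors $e_i$ with $\langle e_i,v_i\rangle=|v_i|$. By (2) and Cauchy–Schwarz,

$$
\sum_i|v_i|=\mathbb E\sum_i\langle\sigma,e_i\rangle\Delta_i(\sigma,z)
\le3\big(\mathbb E\|\sigma\|_K^2\big)^{1/2}\Big(\mathbb E\max_i\langle\sigma,e_i\rangle^2\Big)^{1/2}.
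$$

The last factor is at most $C\sqrt{\log N}$. Since $0\in K$, we have $\|\sigma\|_K\le h_K(\sigma)+h_K(-\sigma)$, so Kahane's inequality bounds the other factor by $C\rho(K)$. Expanding each $v_i$ in its basis costs a further factor of at most $\sqrt r$. This proves the inclusion.

Finally, both complexities of $B_1(\mathcal D,R)$ are at most $R\sqrt{2\log(2|\mathcal D|)}$. ∎

### 5.2 Proof of Theorem 4

Put $L=\log(2rN)$. Call a function $e$ *admissible* if $|e|\le1$ and $\mathbb E_\mu e^2\le L/n$. Bernstein's inequality and a union bound give, for any $rN$ admissible functions,

$$
\Big(\mathbb E\max_a\Big|\sum_j\sigma_je_a(x_j)\Big|^2\Big)^{1/2}\le CL. \tag{3}
$$

Define a norm on $L_1(\mu)$ by $\|\varphi\|_*=\sup\{\mathbb E\,e\varphi:\ e\text{ admissible}\}$.

Let $\xi=\sum_j\sigma_jx_j$. For $u=\Pi z\in K$, set

$$
\varphi_i(x)=\mathbb E[\sigma_1\Delta_i(\xi,z)\mid x_1=x].
$$

Then $\sum_i\varphi_i=\langle\cdot,u\rangle$, and each $\varphi_i$ lies in a fixed function space of dimension at most $r$. For admissible $e_1,\dots,e_N$, exchangeability together with (2) and (3) gives

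$$
\sum_i\mathbb E\,e_i\varphi_i=\frac1n\,\mathbb E\sum_i\Delta_i(\xi,z)\sum_j\sigma_je_i(x_j)\le CL\,\mathcal R_n(K).
$$

Hence $\sum_i\|\varphi_i\|_*\le CL\mathcal R_n(K)$.

In each of the $N$ spaces, choose an Auerbach basis for $\|\cdot\|_*$. This is a basis of unit vectors whose coordinate functionals have norm one. We obtain at most $rN$ fixed functions $\psi_a$ with

$$
\|\psi_a\|_*=1,\qquad \langle\cdot,u\rangle=\sum_ab_a\psi_a,\qquad \sum_a|b_a|\le CL\mathcal R_n(K).
$$

Let $\tau=n/L$, and let $e_a$ be $\psi_a/\tau$ clipped to $[-1,1]$. This function is admissible. Otherwise $e_a\sqrt{L/n}/\|e_a\|_2$ would be admissible, and its inner product with $\psi_a$ would be at least $\tau\|e_a\|_2\sqrt{L/n}>1$. It follows that

$$
\mathbb E|\psi_a-\tau e_a|\le\mathbb E\,|\psi_a|\mathbf 1_{\{|\psi_a|>\tau\}}\le\mathbb E\,e_a\psi_a\le1.
$$

The function $\sum_a\tau b_ae_a$ therefore lies in $\mathcal G$ and proves property 2. Property 1 follows from (3). The risk bound follows from these two properties by symmetrization and contraction. ∎

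### 5.3 Proofs of Theorem 5 and Corollary 6

We separate two cases. Small sublevel sets of the cost are covered by Theorem 3. Large ones can fit any labels, and then the ridge term keeps the solution near a point that does not depend on the data.

**Proof of Theorem 5.** Put $\eta=\varepsilon^2/12$ and $W=C'\sqrt n/\eta$, where $C'$ is a large absolute constant. Let

$$
K_\alpha=\{\beta:\ |\beta|\le2,\ \mathrm{Cost}(\beta)\le\alpha\}.
$$

These sets are compact, convex and increasing in $\alpha$, and $K_\alpha=\bigcap_{\alpha'>\alpha}K_{\alpha'}$. Let $\alpha_*$ be the least $\alpha$ for which $K_\alpha$ is nonempty and $w(K_\alpha)\ge W$. If there is no such $\alpha$, let $\alpha_*=\infty$.

*Solutions with cost below $\alpha_*$.* The set $\bigcup_{\alpha<\alpha_*}K_\alpha$ has a formulation of size $N+p+1$ and arity $\max(r,2)$. If it is nonempty, its Gaussian complexity is at most $W$ by monotone convergence. Translate one of its points to the origin and apply Theorem 3. After adding the direction of that point to the dictionary, the set lies in $B_1(\mathcal D,R)$.

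*Solutions with cost at least $\alpha_*$.* For $\alpha\ge\alpha_*$, let $m(\alpha)=\min_{\beta\in K_\alpha}|\beta|^2$. For each integer $0\le k\le\lceil4/\eta\rceil$, let $\alpha_k$ be the least $\alpha\ge\alpha_*$ with $m(\alpha)\le k\eta$, when there is one. Choose $b_k\in K_{\alpha_k}$ with $|b_k|^2\le k\eta$, and add its direction to the dictionary.

The two-sided Chevet inequality (Vershynin, 2018, Section 11.2) implies that

$$
\mathbb E\min_{|v|=1}h_U(X^Tv)\ge w(U)-C\sqrt n\,\sup_{u\in U}|u|
$$

for every bounded $U$. For $U=K_{\alpha_*}$, this minimum is a 2-Lipschitz function of $X$. By Gaussian concentration, both of the following hold with the probability stated in the theorem:

- $XK_{\alpha_*}$ contains the centered ball of radius $9\sqrt n/\eta$.
- $|Xb_k|\le6\sqrt n$ for every $k$.

Suppose $|\hat\beta|\le2$ and $\alpha=\mathrm{Cost}(\hat\beta)\ge\alpha_*$. Take $k=\lceil m(\alpha)/\eta\rceil$. Then $b_k\in K_\alpha$ and $|b_k|^2\le m(\alpha)+\eta$. By the two properties above, some $u\in K_{\alpha_*}$ satisfies $\eta Xu=y-(1-\eta)Xb_k$.

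The point $\beta'=(1-\eta)b_k+\eta u$ has zero loss and cost at most $\alpha$. Optimality in (1) therefore gives

$$
|\hat\beta|^2\le|\beta'|^2\le m(\alpha)+5\eta.
$$

The midpoint of $\hat\beta$ and $b_k$ belongs to $K_\alpha$, so the parallelogram identity yields

$$
|\hat\beta-b_k|^2\le2|\hat\beta|^2+2|b_k|^2-4m(\alpha)\le12\eta=\varepsilon^2.\qquad∎
$$

**Proof of Corollary 6.** With probability at least $1-e^{-n/2}$ we have $|y|\le3\sqrt n$. Let $\theta'$ be the projection of $\theta$ onto $B_1(\mathcal D,R)$. On the event of Theorem 5,

$$
|\theta'-\theta|\le|\hat\beta-\theta|+\varepsilon
$$

for every solution. When $|\hat\beta|>2$, this holds because $|\theta'-\theta|\le1$.

Put $e=\frac1{n'}\sum_jy_jx_j-\theta$. Projection onto a convex set is firmly nonexpansive, so

$$
|\tilde\beta-\theta'|^2\le\langle e,\tilde\beta-\theta'\rangle\le2R\max_{v\in\mathcal D}|\langle e,v\rangle|.
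$$

By Bernstein's inequality, the maximum is at most $C\sqrt{\log(N/\varepsilon)/n'}$ with probability at least $1-1/N$. The right side is then at most $\varepsilon^2$. ∎

## 6. A Nearly Matching Lower Bound

The factor $\log N$ in Theorem 3 is a product of two square roots, one from the radius and one from the size of the dictionary. Both are needed, even for linear programs and for much larger dictionaries.

**Theorem 7.** For infinitely many $N$, there is a polytope $K\ni0$, with a formulation by $N$ linear inequalities, that has the following property. Every polytope $P\supseteq K$ with at most $\exp\big(c(\log N/\log\log N)^2\big)$ vertices satisfies

$$
w(P)\ge c\,\frac{\log N}{\log\log N}\,w(K).
$$

In particular, with polynomially many dictionary vectors, the radius in Theorem 3 cannot be improved by more than a factor of $O(\log\log N)$.

The construction uses many local distributions. The moments that appear in the objective are nearly private to each distribution, while all other moments are widely shared. The idea that a linear program can gain from cancellation in shared moments is suggested by O'Donnell and Schramm (2019). The sampling argument in Lemma 9 is in the spirit of Rudelson and Vershynin (2008).

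### 6.1 The Construction

Let $k$ be a large integer, and set

$$
\delta=2^{-19},\quad d=k^{15},\quad m=15k/\delta^2,\quad \Lambda=k^{40/\delta},\quad M=\Lambda^{(1/2+4\delta)m}.
$$

Consider the group, under entrywise multiplication,

$$
\Omega=\{z^1\otimes\cdots\otimes z^{15}:\ z^a\in\{\pm1\}^k\}\subset\{\pm1\}^d.
$$

Its characters are the products $\chi=\prod_{i\in S}z_i$, where the fifteen parts of $S\subseteq[15]\times[k]$ have sizes of equal parity. The sets with one element in each part give the $d$ *coordinates* of $\theta\in\Omega$. Call the other nontrivial characters *auxiliary*. For an auxiliary character, $|S|$ is either even, or odd and at least 17.

For each $i\in[15]\times[k]$, choose $T_i\subseteq[m]$ by including each element independently with probability $3/4$. Let $T_\chi$ be the symmetric difference of the $T_i$ with $i\in S$. Its expected size is $\frac m2\big(1-(-\frac12)^{|S|}\big)$. By Hoeffding's inequality and a union bound, we can fix the $T_i$ so that all these sizes are within $\delta m$ of their means. Then:

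- **(a)** $|T_\chi|\ge(\frac12+7\delta)m$ for every coordinate $\chi$.
- **(b)** $|T_\chi|\le(\frac12+3\delta)m$ for every auxiliary $\chi$.
- **(c)** $|T_\chi\cup T_{\chi'}|\ge(\frac12+7\delta)m$ for distinct nontrivial $\chi,\chi'$.

For (c), the union has size $\frac12(|T_\chi|+|T_{\chi'}|+|T_{\chi\chi'}|)\ge\frac32(\frac38-\delta)m$.

Let $x\in\{\pm1\}^{[m]\times[\Lambda]}$. A *block* $B\in[\Lambda]^m$ reads the $m$ bits $x_{j,B(j)}$. It defines $\theta_B(x)\in\Omega$ through $z_i=\prod_{j\in T_i}x_{j,B(j)}$. Thus

$$
\chi(\theta_B(x))=\prod_{j\in T_\chi}x_{j,B(j)}. \tag{4}
$$

Given blocks $B_1,\dots,B_M$, consider probability distributions $\mu_1,\dots,\mu_M$ on $\Omega$ such that

$$
\mathbb E_{\mu_b}\chi=\mathbb E_{\mu_{b'}}\chi\quad\text{whenever $\chi$ is auxiliary and $B_b,B_{b'}$ agree on $T_\chi$.} \tag{5}
$$

Let $K\subset\mathbb R^{Md}$ be the set of vectors $(\mathbb E_{\mu_b}\theta)_{b\le M}$. This formulation has $N=M|\Omega|$ inequalities, so $\log N=\Theta(k\log k)$. Uniform distributions show that $0\in K$. By (4), $K$ also contains every vector

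$$
\Theta(x)=(\theta_{B_b}(x))_{b\le M}\in\{\pm1\}^{Md}.
$$

### 6.2 Proof of Theorem 7

The first lemma shows that the shared moments make $K$ small.

**Lemma 8.** For every choice of blocks, $w(K)\le CM\sqrt{d/k}$.

**Proof.** For $a\in\mathbb R^d$, let $a^{(1)},\dots,a^{(k)}$ be its slices along the first tensor index. Maximize over $z^1$, average over the other factors, and apply Khintchine's inequality fourteen times. This gives

$$
\max_{\theta\in\Omega}\langle a,\theta\rangle\ge2^{-7}\sum_i|a^{(i)}|.
$$

By separation, every $g\in\mathbb R^d$ satisfies $-g\in A(g)\operatorname{conv}\Omega$, where $A(g)=2^7\max_i|g^{(i)}|$. So there is a nonnegative measure on $\Omega$ with mass $A(g)$ and first moment $-g$. Its Fourier expansion is nonnegative, which means that

$$
\langle g,\theta\rangle\le A(g)+\sum_{\chi\text{ auxiliary}}c_\chi(g)\chi(\theta)\quad\text{for all }\theta\in\Omega,\qquad |c_\chi(g)|\le A(g). \tag{6}
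$$

Write a standard Gaussian vector in $\mathbb R^{Md}$ as $(\omega_bg_b)_{b\le M}$. Here the $g_b$ are standard Gaussian, the $\omega_b$ are uniform on $\Omega$, and all are independent. Apply (6) to $g_b$ at the point $\omega_b\theta$, integrate against $\mu_b$, and sum over $b$.

Group the pairs $(b,\chi)$ according to $\chi$ and the restriction of $B_b$ to $T_\chi$. By (5), the number $\mathbb E_{\mu_b}\chi\in[-1,1]$ is constant within a group. Hence

$$
h_K\big((\omega_bg_b)_b\big)\le\sum_bA(g_b)+\sum_{\text{groups}}\Big|\sum_{(b,\chi)\in\text{group}}c_\chi(g_b)\chi(\omega_b)\Big|.
$$

By (b), there are at most $|\Omega|M\Lambda^{-\delta m}\le M/|\Omega|$ groups. Within a group, the $\chi(\omega_b)$ are independent uniform signs. By Cauchy–Schwarz, the second sum has expectation over $\omega$ at most $\big(M\sum_bA(g_b)^2\big)^{1/2}$. Finally, $\mathbb EA(g)^2\le Cd/k$. ∎

The second lemma shows that conditioning moves the mean of $\Theta(x)$ very little, unless the event is extremely rare.

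**Lemma 9.** The blocks can be chosen so that, for uniform $x$, every $1\le t\le k^2$, and every event $E$ of probability at least $e^{-t}$,

$$
\big|\mathbb E[\Theta(x)\mid E]\big|^2\le Ct\,d/k.
$$

**Proof.** Choose the blocks independently and uniformly. For any block $B$, put $u_B=\theta_B/\sqrt d$ and

$$
\eta_B=|\mathbb E_Eu_B|,\qquad \lambda_B=\|\mathbb E_Eu_Bu_B^T\|_F^2=\mathbb E_E\langle u_B(x),u_B(x')\rangle^2.
$$

Here $\mathbb E_E$ averages over independent uniform points of $E$. We must show that $\sum_b\eta_{B_b}^2\le Ct/k$ for all $E$ at once. We do so through four facts.

**Fact 1.** For each $E$ and a uniformly random block $B$,

$$
M\,\mathbb E_B\eta_B^2\le1/d,\qquad M\Pr\nolimits_B(\lambda_B>3/d)\le1.
$$

The hypercontractive inequality states that $\sum_S\gamma^{|S|}\hat f(S)^2\le\|f\|_{1+\gamma}^2$ for $0\le\gamma\le1$ (O'Donnell, 2014). Apply it to $f=\mathbf 1_E/\Pr(E)$ with $\gamma=k^{-2}$. It shows that the squared conditional means of all monomials of degree at most $m$ sum to at most $\Gamma=e^2k^{2m}$. By (4) and (a), $M\mathbb E_B\eta_B^2\le\Gamma\Lambda^{-3\delta m}\le1/d$.

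Next, $\lambda_B$ is the average squared conditional mean of the $d^2$ products of two coordinates of $\theta_B$. Each character occurs at most $d$ times among these products. If $\lambda_B>3/d$, two distinct nontrivial characters must therefore have squared conditional mean above $1/d$. At most $d\Gamma$ monomials of degree at most $m$ have this property. By (c),

$$
M\Pr\nolimits_B(\lambda_B>3/d)\le(|\Omega|d\Gamma)^2\Lambda^{-3\delta m}\le1.
$$

**Fact 2.** Fix a *test* $\mathcal S$, meaning a map from $J$-tuples of points $x$ to sets of blocks. With probability at least $1-e^{-5k^2}$ over $B_1,\dots,B_M$, the following holds for every $E$ and every set $\mathcal U$ of blocks. Suppose a tuple drawn from $E$ satisfies

$$
\mathcal U\subseteq\mathcal S\quad\text{and}\quad M|\mathcal S|/\Lambda^m\le k^2J \tag{7}
$$

with probability at least $1/2$. Then fewer than $10k^2J$ indices $b$ have $B_b\in\mathcal U$.

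Call a tuple bad if it satisfies the second condition of (7) and at least $10k^2J$ indices have $B_b\in\mathcal S$. By the binomial tail bound, a fixed tuple is bad with probability at most $(e/10)^{10k^2J}\le e^{-10k^2J}$. By Markov's inequality, with the stated probability the fraction of bad tuples is at most $e^{-5k^2J}$. A tuple drawn from any $E$ is then bad with probability at most $e^{-4k^2J}<1/2$. So some tuple satisfies (7) and is not bad, which proves the fact.

**Fact 3.** With probability tending to one, for every $E$, all but at most $k^{35}$ of the blocks together contribute at most $1/k$ to $\sum_b\eta_{B_b}^2$.

First estimate each $\lambda_B$ from $d^2k^2$ independent pairs of points. Let the test output the blocks whose estimate is at least $4/d$. There are only $\Lambda^m=e^{O(k\log k)}$ possible blocks, so by Hoeffding's inequality all errors are below $1/d$ with probability at least $1/2$. Facts 1 and 2 then show that at most $20k^{34}$ of the chosen blocks have $\lambda_B\ge5/d$.

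Now fix an integer $0\le i\le k^2$, and put $\tau_i=2^{-i}d^{-1/4}$ and $J_i=1000\cdot4^i$. Take the inner product of two independent averages, each over $J_i$ samples of $u_B$. Its mean is $\eta_B^2$. If $\lambda_B<5/d$, its variance is at most

$$
\frac{2\sqrt{\lambda_B}\,\eta_B^2}{J_i}+\frac{\lambda_B}{J_i^2}\le\frac{\tau_i^2\eta_B^2+\tau_i^4}{200}.
$$

By Chebyshev's inequality, comparing it with $\tau_i^2/2$ distinguishes $\eta_B\ge\tau_i$ from $\eta_B\le\tau_i/2$ with error probability at most $0.16$. Take the majority of $k^2$ repetitions. With probability at least $1/2$, the resulting test satisfies

$$
\{\lambda_B<5/d,\ \eta_B\ge\tau_i\}\subseteq\mathcal S\subseteq\{\lambda_B\ge5/d\}\cup\{\eta_B>\tau_i/2\}.
$$

In that case Fact 1 gives $M|\mathcal S|/\Lambda^m\le1+4/(d\tau_i^2)$, so (7) holds with $J=2k^2J_i$. By Fact 2, at most $Ck^44^i$ chosen blocks have $\lambda_B<5/d$ and $\eta_B\ge\tau_i$. A union bound covers all $k^2+2$ tests.

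Call a chosen block *large* if $\lambda_B\ge5/d$ or $\eta_B\ge\tau_0$. There are at most $k^{35}$ large blocks. The others contribute at most

$$
\sum_{i=1}^{k^2}Ck^44^i\tau_{i-1}^2+M\tau_{k^2}^2\le Ck^6d^{-1/2}+M4^{-k^2}\le1/k.
$$

**Fact 4.** With probability tending to one, for every $E$, any family of at most $k^{35}$ chosen blocks contributes at most $Ct/k$.

In a sequence of $s\le k^{35}$ blocks with distinct indices, call a read *repeated* if an earlier block has read the same bit. Each of the $sm$ reads is repeated with conditional probability at most $s/\Lambda$. The probability that some such sequence has more than $(\frac12+5\delta)sm$ repeated reads is at most

$$
M^s2^{sm}(s/\Lambda)^{(1/2+5\delta)sm}\le(2k^{-5})^{sm}.
$$

The sum over $s$ tends to zero, so we may assume that there is no such sequence.

Fix $E$, and order the family by decreasing $\eta_B$. Call a block *fresh* if it has at most $(\frac12+6\delta)m$ repeated reads. At least a $\delta$ fraction of every initial segment is fresh. Summation by parts gives

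$$
\sum_{\text{family}}\eta_B^2\le\delta^{-1}\sum_{\text{fresh}}\eta_B^2.
$$

Let $x$ be uniform, and condition on the bits read before a fresh block $B$. By (4), a character of $\theta_B$ has conditional mean zero unless all of its bits are repeated. By (a), $u_B$ has conditional mean zero. By (c), at most one nontrivial character has nonzero conditional mean. The conditional density of $\theta_B$, relative to the uniform distribution on $\Omega$, is therefore at most 2.

Under the uniform distribution on $\Omega$, fix all tensor factors except the first. Then $\langle v,u_B\rangle=\langle v',z^1\rangle/\sqrt k$ for some $v'$ with $|v'|\le|v|$. Hoeffding's inequality bounds the tails of this variable, and our conditional law at most doubles them. Since the conditional mean is zero,

$$
\mathbb E\big[e^{\langle v,u_B\rangle}\mid\text{earlier bits}\big]\le e^{C|v|^2/k}.
$$

Iterating, the concatenation $U$ of the fresh $u_B$ satisfies $\mathbb Ee^{\langle v,U\rangle}\le e^{C|v|^2/k}$ for all $v$. Jensen's inequality gives $\langle v,\mathbb E_EU\rangle\le t+C|v|^2/k$. Optimizing over $v$ yields $\sum_{\rm fresh}\eta_B^2=|\mathbb E_EU|^2\le4Ct/k$.

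Facts 3 and 4 together prove the lemma. ∎

**Proof of Theorem 7.** Fix the blocks given by Lemma 9. Applying the lemma to a tail event shows that, for every $v$,

$$
\Pr\Big(\langle v,\Theta(x)\rangle>C|v|\sqrt{td/k}\Big)<e^{-t},\qquad1\le t\le k^2. \tag{8}
$$

Let $P=\operatorname{conv}V\supseteq K$, with $|V|\le e^{k^2/20}$. Adding $0$ to $V$ does not change $P$. The majorizing measure theorem (Talagrand, 2005) provides sets $V_j\subseteq V$ with $V_0=\{0\}$ and $|V_j|\le2^{2^j}$ such that

$$
\sum_{j\ge0}2^{j/2}\operatorname{dist}(v,V_j)\le Cw(P)\quad\text{for all }v\in V.
$$

We may take $V_{j_0}=V$ at the first $j_0$ with $2^{2^{j_0}}\ge|V|$. Then $2^{j_0+2}\le k^2$.

For $1\le j\le j_0$, apply (8) with $t=2^{j+2}$ to every vector in $V_j-V_{j-1}$. The total failure probability is at most $\sum_{j\ge1}2^{2^{j+1}}e^{-2^{j+2}}<1$. Choose an $x$ with no failure. Summing along the chain of nearest points to $v$ gives

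$$
\langle v,\Theta(x)\rangle\le C\sqrt{d/k}\;w(P)\quad\text{for all }v\in V.
$$

Since $\Theta(x)\in K\subseteq P$, it follows that $Md=|\Theta(x)|^2\le C\sqrt{d/k}\,w(P)$. By Lemma 8,

$$
w(P)\ge cM\sqrt{dk}\ge ck\,w(K).
$$

The theorem follows because $k=\Theta(\log N/\log\log N)$. ∎

## 7. Discussion and Conclusion

We can now answer the three questions for convex programs of bounded arity. A small cost-constrained hypothesis space always lies in a comparably small $\ell_1$ ball (Q1). With Gaussian data, a single $\ell_1$-constrained estimator matches the whole regularization path using polylogarithmically more examples (Q2). The advantage in Gaussian complexity is at most of order $\log N$, and this is nearly attained (Q3).

Cost knowledge can still be valuable. The dictionary depends on the planning problem, and a practitioner may find a belief about cost much easier to state than the right features. Our results show that supplying those features accounts for nearly all of the statistical benefit.

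Theorem 5 extends to a cost that is the minimum of $s$ convex costs, as happens when integer decisions are enumerated. Every solution of (1) then solves one of the $s$ convex problems, so the dictionary size and the failure probability are multiplied by $s$. This is informative when $\log s$ is small.

Several cases remain open. The theorems give little for large semidefinite constraints or exponentially many integer policies. Corollary 6 assumes Gaussian data and a fixed accuracy, and does not address exact recovery. We do not claim that its sample overhead is optimal. Finally, a factor of $\log\log N$ separates Theorems 3 and 7.
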